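# How Hard Is It to Value Data? On Uniform Sampling of Consistent Halfspaces and the Complexity of the Expected Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected diameter of a Boolean dataset, proposed by Raviv, Jain and Bruck as a measure of its quality, is the mean disagreement between two halfspaces drawn uniformly from those that fit it. No efficient way to draw such a halfspace was known, even for the empty dataset, and the worst-case complexity of the expected diameter was open. We show that both problems are governed by the *information* of the dataset, the number of bits by which it shrinks the class of halfspaces in $n$ variables. Both turn from easy to hard at order $n$ bits.

For every dataset with at most $c_0n$ bits, we compute the expected diameter up to $o(1)$ in polynomial time. We also sample a consistent halfspace within $o(1)$ of uniform in total variation, in time polynomial in the size and the inverse margin. At $C_0n$ bits, sampling is NP-hard. At $n\log n$ bits, it is NP-hard to tell whether the expected diameter is near its minimum $0$ or its maximum $1/2$. Under a standard parameterized assumption, this hardness holds at every superlinear number of bits.

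## I. Introduction

Whoever collects a labeled dataset would like to know how much it reveals about the rule that labeled it. The number of examples is a poor guide, since many examples may repeat one constraint. Raviv, Jain and Bruck [1] suggested looking at the hypotheses that survive: draw two at random and measure how often they disagree. They called the mean disagreement the *expected diameter*, and studied it for halfspaces on the Boolean cube.

They argued that the right distribution is $\mathcal H_{uni}$, under which all consistent halfspaces are equally likely. This distribution is difficult to work with. There are about $2^{n^2}$ halfspaces, and they are the chambers of an arrangement of exponentially many hyperplanes. The authors of [1] noted that they knew no efficient way to sample from it, and their estimate for it applies only to very large random datasets. For other datasets they used a surrogate, $\mathcal H_{vol}$, which weighs each halfspace by the volume of its weight vectors.

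Three questions remained. Can one sample from $\mathcal H_{uni}$? Can one compute the expected diameter of a given dataset? Does the surrogate give the right value?

*Our Contribution.* We answer these questions in terms of the information $I(\mathcal D)$ of the dataset. Here $0<c_0<C_0$ are absolute constants.

- **Sampling.** Section III gives a polynomial-time sampler for an almost uniform halfspace. Section V extends it to every dataset with $I(\mathcal D)\le c_0n$ and inverse-polynomial margin. It also covers every set of polynomially many points labeled by a typical halfspace (Theorem 1).
- **Computing.** The expected diameter of every dataset with $I(\mathcal D)\le c_0n$ can be computed up to $O(n^{-1/5})$ in polynomial time, whatever its margin (Theorem 2). Both results rest on a comparison of $\mathcal H_{uni}$ with an explicit tilt of $\mathcal H_{vol}$ (Section IV).
- **Hardness.** In general it is NP-hard to beat the trivial estimate $1/4\pm1/4$ by any constant. The same problem is W[1]-hard once $I(\mathcal D)/n$ may be unbounded (Theorem 3). The surrogate can be wrong by almost $1/2$ (Corollary 2). Sampling is NP-hard already for $I(\mathcal D)\le C_0n$ (Theorem 4).

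Thus the order $n$ in the positive results is optimal. We do not determine the best constants.

## II. Preliminaries

A *halfspace* is a function $h(x)=\operatorname{sign}(w\cdot x)$ on $\{\pm1\}^n$, where $w\cdot x\neq0$ on the whole cube. Algorithms output halfspaces as weight vectors. Let $T_n$ be the number of halfspaces.

For a dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^k$ with $k\ge1$, let $\mathcal H$ be the set of consistent halfspaces, assumed nonempty. Let $d(h_1,h_2)=\Pr_x(h_1(x)\ne h_2(x))$ and $H(x)=\mathbb E_h h(x)$. As shown in [1], the expected diameter satisfies
$$\mathrm{ED}(\mathcal D)\triangleq\mathbb E_{h_1,h_2}d(h_1,h_2)=\tfrac12\big(1-\|H\|_2^2\big).\tag{1}$$
Hypotheses are uniform on $\mathcal H$ unless stated otherwise.

Let $\mathrm{mg}(w)=\min_i y_i(w\cdot x_i)/\sqrt n$, a concave $1$-Lipschitz function. The *version space* is the open cone $\mathcal V=\{\mathrm{mg}>0\}$. The *margin* $\gamma$ is the maximum of $\mathrm{mg}$ on the unit sphere $\mathbb S$. The distribution $\mathcal H_{vol}$ is induced by a uniform point of $\mathcal V\cap\mathbb S$.

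**Definition 1.** The *information* of $\mathcal D$ is $I(\mathcal D)=\log_2(T_n/|\mathcal H|)$.

Throughout, $r=n-1$, $N=2^{n-1}$, and $n$ is large. We write $\sigma$ for the uniform probability measure on $\mathbb S$, and $w(Q)=\sum_{i\in Q}w_i$. The letters $c,C$ denote positive constants that may change from line to line.

### A. Why Information?

The information is the logarithm of the factor by which the data multiplies the probability of each surviving hypothesis. It lies between $0$ and $n^2$. Drawing halfspaces until one fits takes $2^{I(\mathcal D)}$ trials on average. So even a perfect sampler for the empty dataset would directly handle only $O(\log n)$ bits. A bound on $I(\mathcal D)$ is a property of the dataset at hand, and assumes nothing about how it was collected.

### B. Previous Work

The expected diameter also appears in active learning [2]. The Fourier algorithm of [1] estimates it within $O(a^{-1/2})$ for most sets of $n^{2a+2+\Omega(1)}$ points. Wu and Santhanam [3] sample chambers of an explicitly listed arrangement by recursing into a random hyperplane, with a guarantee that is off from uniform by a factor exponential in the dimension. Weighted voting games, which are monotone threshold functions, can be enumerated [4], necessarily in exponential time.

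Kahn, Komlós and Szemerédi [5] determined $T_n$ up to $2^{O(n)}$, and Xie [6] recently proved its asymptotics; see also [7]. Xie's error terms are polynomially small, so they do not survive conditioning on a dataset with linear information. Nguyen and Vu [8] showed that the coordinates of the normal of a random hyperplane are asymptotically Gaussian. Section IV needs a comparison on exponentially small sets.

Several ideas below are borrowed. Charging a chamber to an optimal vertex goes back to Greene and Zaslavsky [9], and refining this by a sequence of linear programs to Gioan and Las Vergnas [10]. The weights in Lemma 1 occur in a counting formula of Irmatov [11]. What we add is a map that can be evaluated without seeing the other hyperplanes. Lemma 2 localizes Székely's proof of the Szemerédi–Trotter theorem [12]. Identity (5) is of Kac–Rice type, and Lemma 9 follows the idea of Beck's theorem [13].

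### C. Mathematical Background

*Random Sign Vectors.* By [6, Thm. 1], $T_n=2\binom{N-1}{r}(1+O(n^{-99}))$. By [6, Thm. 7], $n-1$ random cube vectors are dependent with probability $2\binom{n-1}22^{-n}+O(2^{-n}e^{-cn})$. Up to $O(n^44^{-n})$, the main term is the probability of a parallel pair.

Call a list of cube vectors *clean* if it is independent and spans no cube vectors other than its members and their negatives. Subtracting the parallel pairs and multiplying by $2^n$ gives
$$\Pr(n-2\text{ random cube vectors are clean})\ge1-e^{-cn}.\tag{2}$$
A random $n\times n$ sign matrix is singular with probability at most $e^{-cn}$ [5].

We also use Erdős's Littlewood–Offord inequality. If $\ell$ coordinates of $w$ have absolute value at least $t$, then $w\cdot x$ lies in any given interval of length $t$ with probability at most $C/\sqrt\ell$.

*Random Matrices.* Let $A$ be a uniform $r\times n$ sign matrix, with $r$-th singular value $s_{\min}(A)$. For a unit vector $w$ and $\alpha>0$, let
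$$\mathrm{LCD}(w)=\inf\{\theta>0:\operatorname{dist}(\theta w,\mathbb Z^n)<\min(c\theta,\alpha)\}.$$
Rudelson and Vershynin [14, Thms. 1.1, 3.3, Prop. 2.3, Lemmas 2.6, 3.6] prove the following.

- (R1) $\Pr(s_{\min}(A)\le t)\le Cnt^2+e^{-cn}$. Also $\Pr(\|A\|>t\sqrt n)\le e^{-ct^2n}$ for $t\ge C$.
- (R2) With probability $1-e^{-cn}$, every unit $w$ with $\|Aw\|\le c\sqrt n$ has $\mathrm{LCD}(w)\ge c\sqrt n$.
- (R3) $\Pr_x(|w\cdot x|\le t)\le Ct+Ce^{-c\alpha^2}$ for $t\ge C/\mathrm{LCD}(w)$.

*Log-Concave Measures.* A log-concave density on a convex body can be sampled within total variation distance $\varepsilon$ by the algorithm of [15]. Given an inner ball, its time is polynomial in the dimension, $1/\varepsilon$, and the logarithms of the ratio of outer to inner radius and of the range of the density.

If the density is $e^{-U}$ with $U-\frac\kappa2\|w\|^2$ convex, then a $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-\kappa t^2/2}$ [16].

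*Hard Problems.* Fix any constant $L$. It is NP-hard to decide whether a set system has a hitting set of size $s$ or none of size $L^2s$ [17]. The same problem is W[1]-hard with parameter $s$ [18].

For every $K$ there is an $a>0$ for which it is NP-hard to decide whether a $q$-vertex graph has an independent set of size $aq$ or none larger than $aq/(4K)$. This follows from [19] by taking graph powers.

Hypercontractivity can be found in [20]. The Hanson–Wright inequality, Maurey's covering bound and Pajor's lemma can be found in [21].

## III. Basic Relations

Let $\mathcal A=-\mathcal A$ be a finite spanning set of nonzero vectors in $\mathbb R^n$, in which distinct parallel vectors are opposite. Its *chambers* are the components of the complement of $\bigcup_{a\in\mathcal A}a^\perp$. When $\mathcal A$ is the cube, the chambers correspond to the halfspaces.

Fix a *generic pair* $u,u'$. This means that $u$ completes any $n-1$ independent elements of $\mathcal A$ to a basis, and $u,u'$ complete any $n-2$. A chamber is *lost* if it meets $\{u,u'\}^\perp$. By Schläfli's bound, at most $2\sum_{i\le n-3}\binom{|\mathcal A|/2}{i}$ chambers are lost.

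A *frame* $(A,v)$ is a matrix with independent rows $a_1,\dots,a_r\in\mathcal A$, together with a unit vector $v\in\ker A$. Write $u'=\lambda u-\sum_jb_ja_j$. By genericity, no $b_j$ vanishes. Let $\varsigma=\operatorname{sign}(u\cdot v)$. Define $\Phi(A,v)$ as the chamber that contains, for all small $t>0$, the solution $w(t)$ of
$$u\cdot w=\varsigma,\qquad a_j\cdot w=\varsigma\operatorname{sign}(b_j)\,t^j\quad(j\in[r]).\tag{3}$$
The closure of this chamber contains $v$.

Let $n_j$ be the number of antipodal pairs of $\mathcal A$ in the span of the last $j$ rows. The *weight* of the frame is $\mathrm{wt}(A)=\prod_{j=1}^r j/n_j\le1$.

**Lemma 1** (The Frame Lemma). No frame is mapped to a lost chamber. For every other chamber $\mathcal C$, the frames mapped to $\mathcal C$ have total weight exactly $2^rr!$. They all have the same $v$, which we call the *vertex* of $\mathcal C$.

*Proof.* Project $\overline{\mathcal C}$ to the plane by $w\mapsto(u\cdot w,u'\cdot w)$. If $\mathcal C$ is not lost, the image is a sector of angle at most $\pi$. By genericity, no nonzero combination of $u,u'$ vanishes on a two-dimensional face. So the angle is less than $\pi$, and the counterclockwise boundary of the sector is the image of a single extreme ray $F_1$.

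If $\Phi(A,v)=\mathcal C$, then $\varsigma(\lambda u-u')=\varsigma\sum b_ja_j$ is positive on $\mathcal C$ and vanishes at $v$. Hence $\mathcal C$ is not lost and $v$ spans $F_1$.

Now let $\mathcal C$ be a chamber that is not lost. Replacing it by $-\mathcal C$ if necessary, assume $\varsigma=1$. Negating a row changes neither $\Phi$ nor the weight. So we consider only rows that are positive on $\mathcal C$, and show that their total weight is $r!$. For such rows, we claim that $\Phi(A,v)=\mathcal C$ if and only if
$$b_j>0\quad\text{and}\quad\dim\big(\overline{\mathcal C}\cap a_j^\perp\cap\dots\cap a_r^\perp\big)=j\qquad\text{for all }j.\tag{$\dagger$}$$

Let $z_0,\dots,z_r$ be the basis dual to $a_0=u,a_1,\dots,a_r$. If $\Phi(A,v)=\mathcal C$, then all $b_j>0$. The truncations of $w(t)=\sum t^jz_j$ then lie in $\overline{\mathcal C}$ for small $t$, which gives $(\dagger)$.

Conversely, assume $(\dagger)$. Let $a\in\mathcal A$ be positive on $\mathcal C$, and let $j$ be least with $a\cdot z_j\ne0$. On the span of $z_0,\dots,z_j$ we have $a\cdot w=(a\cdot z_j)(a_j\cdot w)$. This span contains a point of $\overline{\mathcal C}$ with $a_j\cdot w>0$, so $a\cdot z_j>0$. Thus $w(t)\in\mathcal C$ for small $t$, proving the claim.

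Next consider a random process. It starts with $F_1$ and with $u_1=\lambda u-u'$, where $\lambda$ is fixed by $u_1\cdot v=0$. At step $j$ it has a $j$-dimensional face $F_j$, and a vector $u_j$ that is nonnegative on $\overline{\mathcal C}$ and vanishes there exactly on $F_j$. Choose $a_j$ uniformly among the elements of $\mathcal A$ that are positive on $\mathcal C$ and orthogonal to $F_j$. Let $b_j$ be maximal such that $u_{j+1}=u_j-b_ja_j$ is nonnegative on $\overline{\mathcal C}$, and put $F_{j+1}=\overline{\mathcal C}\cap u_{j+1}^\perp$.

Inspecting the extreme rays shows that $0<b_j<\infty$. It also shows that $F_{j+1}$ contains $F_j$ and a ray on which $a_j$ is positive. If $\dim F_{j+1}\ge j+2$, then $u_1=\sum_{i\le j}b_ia_i+u_{j+1}$ lies in the span of $n-2$ elements of $\mathcal A$, contrary to genericity. So $\dim F_{j+1}=j+1$, and the process ends with $u_n=0$.

Every outcome satisfies $(\dagger)$. Conversely, a frame satisfying $(\dagger)$ is an outcome, with $u_j=\sum_{i\ge j}b_ia_i$. Its probability is $\prod_j1/n_j$, and these probabilities sum to $1$. ∎

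From now on $\mathcal A$ is the cube, unless stated otherwise. The pair $u_i=n^{ni}$, $u'_i=n^{n^2i}$ is generic. Indeed, each relevant determinant is a sum of distinct powers of $n^n$, with integer coefficients that are bounded by $n!$ and not all zero. By Cramer's rule, $t=2^{-\mathrm{poly}(n)}$ is small enough in (3). Hence $\Phi$ is computable in polynomial time.

Let $\nu$ give mass $2^{-nr}$ to each frame, so that its total mass is at most $2$. Write $\nu(W)$ for the mass of the frames with $v\in W$, and put $\omega=r!/N^r$. For every chamber $\mathcal C$ that is not lost, Lemma 1 and [6] give
$$\nu(\Phi^{-1}\mathcal C)\ge\int_{\Phi^{-1}\mathcal C}\mathrm{wt}\,d\nu=\omega,\qquad\omega T_n=2+O(n^{-99}).\tag{4}$$
At most $2^{-n}/\omega$ chambers are lost. This settles the empty dataset.

**Corollary 1.** The image under $\Phi$ of a uniformly random frame is within total variation distance $O(n^{-99})$ of a uniformly random halfspace.

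To condition on a dataset, we need the weights to be close to $1$ inside exponentially small regions. The following is proved in Appendix A.

**Lemma 2.** Let $W\subseteq\mathbb S$ lie in an open hemisphere and meet every great circle in at most $2n$ arcs. Then
$$\int_{v\in W}(1-\mathrm{wt})\,d\nu\le Cn^{-1/2}\nu(W)+e^{-cn}.$$

## IV. Comparison with a Tilted Volume Distribution

We now locate the vertices. The constants $c_1,c_2,\eta,c_3,c_0$ are chosen in this order, each sufficiently small in terms of the earlier ones. Put $\delta_0=e^{-c_2n}$, and let $\delta\in[\delta_0,1/n]$.

Let $\rho(w)$ be the Euclidean distance from $w$ to the box $[-n^{-1/4},n^{-1/4}]^n$, and let $\psi_w(t)=\sum_i\sin^2(tw_i)$. A unit vector $w$ is *$\delta$-regular* if
$$\rho(w)\le\eta\qquad\text{and}\qquad\psi_w(t)\ge c_1\min(t^2,n)\ \text{ for all }|t|\le c_1\sqrt n/\delta .$$

Let $\phi_\delta$ be the $\mathcal N(0,\delta^2)$ density and $p_\delta(w)=\mathbb E_x\phi_\delta(w\cdot x)$. Let $P_w$ be the law of an $r\times n$ matrix whose rows are independent and equal $x$ with probability $2^{-n}\phi_\delta(w\cdot x)/p_\delta(w)$. Write $\mathbb E_w$ for the corresponding expectation. Finally, let $D(A)=\sqrt{\det(AA^{\mathsf T})/r!}$.

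The next three lemmas are proved in Appendices B and C.

**Lemma 3.** For a uniform sign matrix $A$, with probability $1-e^{-c(\eta)n}$ every unit $w$ with $\|Aw\|\le2\delta\sqrt n$ is $\delta$-regular. The unit vectors that are not $\delta$-regular have $\sigma$-measure at most $e^{-\eta^2n/4}$.

**Lemma 4.** There is an efficiently computable function $G$ on the unit ball with the following properties, where $C$ does not depend on $\eta$.

(a) $|G|\le C\eta^4$, $\|\nabla G\|\le C\eta^3$, and $\nabla G$ is $C\eta^2$-Lipschitz. Also $|G(w)|\le C\|w\|_4^4+n^{-2}$.

(b) If $w$ is $\delta$-regular and $\delta\le\delta'\le1$, then $\sqrt{2\pi}\,p_{\delta'}(w)=e^{G(w)}+O(n^{-2}+\delta'^2)$. In particular, $\Pr_x(|w\cdot x|\le\delta')=O(\delta')$.

**Lemma 5.** If $w$ is $\delta$-regular, then
$$\mathbb E_wD\ge n^{-C},\qquad\mathbb E_wD^2\le n,\qquad\mathbb E_w[D^2/s_{\min}^2]\le n^2,\qquad P_w(\|Aw\|>2\delta\sqrt n)\le e^{-n/2},$$
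where $0/0$ is read as $0$.

For a frame with $s_{\min}(A)\ge n^2\delta$, let
$$\mathcal N_\delta=\{w\in\mathbb S:\ w\cdot v>0,\ \|Aw\|\le2\delta\sqrt n\}.$$
This set lies within distance $3\delta\sqrt n/s_{\min}(A)$ of $v$. On it, the map $w\mapsto Aw$ has Jacobian $(1+O(n^{-3}))\sqrt{\det AA^{\mathsf T}}$. Its image is a ball that carries all but $e^{-cn}$ of the measure $\phi_\delta^{\otimes r}$. Changing variables gives
$$(1+O(n^{-3}))\,2^{-nr}=K_nD(A)\int_{\mathcal N_\delta}P_w(A)\big(\sqrt{2\pi}\,p_\delta(w)\big)^r\,d\sigma(w),\tag{5}$$
where $K_n=\sqrt{r!}\,(2\pi)^{-r/2}\operatorname{area}(\mathbb S)=\Theta(n^{1/4})$.

Define the *tilted volume* by $d\mu=e^{rG}d\sigma$. At regular $w$, the measure $(\sqrt{2\pi}p_\delta)^rd\sigma$ in (5) equals $(1+O(1/n))\,d\mu$. The irregular vectors have $\mu$-measure at most $e^{C\eta^4n-\eta^2n/4}$, which is exponentially small.

Put $\epsilon_0=e^{-c_2n/3}$, and let $W^+$ denote the $\epsilon_0$-neighborhood of $W$ in $\mathbb S$.

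**Lemma 6.** Let $W\subseteq\mathbb S$ be measurable and let $\Lambda\ge1$.

(a) Outside a set of frames of mass $e^{-c_3n}$, one can attach to each frame a random $\delta_0$-regular $w$ with $\|w-v\|\le\epsilon_0$, so that $\nu$ induces on $w$ a measure that is at most $n\mu$. Hence $\nu(W)\le n\mu(W^+)+e^{-c_3n}$.

(b) The frames with $v\in W$ for which $D>\Lambda$ or $s_{\min}<1/\Lambda$ have mass at most $n^2\mu(W^+)/\Lambda+e^{-c_3n}$.

(c) $\nu(W^+)\ge n^{-C}\mu(W)-e^{-c_3n}$.

*Proof.* Take $\delta=\delta_0$. By (R1) and Lemma 3, all frames but an exponentially small mass have $s_{\min}\ge\sqrt{\delta_0}$ and a set $\mathcal N_\delta$ consisting of regular vectors. To such a frame attach $w\in\mathcal N_\delta$ with density proportional to $P_w(A)\,d\mu$. Then $\|w-v\|\le3\sqrt{n\delta_0}\le\epsilon_0$. By (5), the joint measure of $(A,w)$ is at most $2K_nD(A)P_w(A)\,d\mu$.

Part (a) now follows from $\mathbb E_wD\le\sqrt n$. Part (b) follows because $\mathbb E_w[D;D>\Lambda]$ and $\mathbb E_w[D;s_{\min}<1/\Lambda]$ are both at most $n/\Lambda$.

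For (c), Lemma 5 gives, for regular $w$,
$$\mathbb E_w\big[D;\ s_{\min}\ge\sqrt{\delta_0},\ \|Aw\|\le2\delta_0\sqrt n\big]\ge n^{-C}-n\sqrt{\delta_0}-\sqrt n\,e^{-n/4}.$$
Integrate this over the regular $w\in W$, and compare with the sum of (5) over the frames with $v\in W^+$ and $s_{\min}\ge\sqrt{\delta_0}$. ∎

The tilt can be exponentially large, but it preserves log-concavity. Let $f(w)=\exp(-n\|w\|^2/4+rG(w))$. Let $\pi_{\mathcal V}$ be the probability measure with density proportional to $f$ on the part of $\mathcal V$ in the unit ball. Put $Z=\mu(\mathcal V)$.

**Lemma 7.** (a) The function $-\ln f-\frac n8\|w\|^2$ is convex.

(b) For $w\sim\pi_{\mathcal V}$, the law of $w/\|w\|$ is within constant factors of $\mu|_{\mathcal V}/Z$. Moreover, $\|w\|\ge1-n^{-1/2}$ except with probability $e^{-c\sqrt n}$.

(c) If $\epsilon\le\gamma/n^2$, then $\mu(|\mathrm{mg}|\le\epsilon)\le Cn(\epsilon/\gamma)Z$.

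*Proof.* Part (a) follows from Lemma 4(a).

For unit $w$, the logarithmic derivative of $t^rf(tw)$ lies in $[n/3,2n/t]$ for $0<t\le1$. So $t^{2n}\le t^rf(tw)/f(w)\le e^{-n(1-t)/3}$, which gives (b).

For (c), let $w^*$ attain the margin and let $\lambda=3\epsilon/\gamma$. Within the unit ball, the map $w\mapsto(1-\lambda)w+\lambda w^*$ sends $\{\mathrm{mg}\ge-\epsilon\}$ into $\{\mathrm{mg}>\epsilon\}$. It multiplies the measure $f\,dw$ by at least $1-Cn\lambda$. So the layer $\{|\mathrm{mg}|\le\epsilon\}$ has at most $Cn\lambda$ times the $f$-mass of $\mathcal V$. The layer is star-shaped, and the radial estimate above transfers the bound to $\mu$. ∎

Linear programming finds a unit vector with $\mathrm{mg}\ge n^{-O(n)}$. Hence $\pi_{\mathcal V}$ can be sampled in time $\mathrm{poly}(n,k)$. So can $\mu|_{\mathcal V}/Z$: normalize a sample of $\pi_{\mathcal V}$, and accept it with probability proportional to $e^{rG(w)}/\int_0^1t^rf(tw)\,dt$.

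## V. Algorithms for the Uniform Distribution

Let $\Omega$ be the set of frames with $\Phi(A,v)\in\mathcal H$. It contains every frame with $\mathrm{mg}(v)>0$, and no frame with $\mathrm{mg}(v)<0$.

**Lemma 8.** If $I(\mathcal D)\le c_0n$, then
$$\gamma\ge e^{-c_2n/10},\qquad\mu(|\mathrm{mg}|\le\epsilon_0)\le e^{-c_2n/5}Z,\qquad\nu(\Omega)\ge\max(2^{-c_0n},\,n^{-C}Z).$$

*Proof.* By (4), $\nu(\Omega)\ge\omega|\mathcal H|-2^{-n}\ge2^{-c_0n}$. Lemma 6(a) then gives $\mu(\mathrm{mg}\ge-\epsilon_0)\ge e^{-c_0n}$.

By the minimax and Carathéodory theorems, some convex combination of at most $n+1$ of the vectors $y_ix_i/\sqrt n$ has norm $\gamma$. Let $i$ index its largest coefficient. Every unit $w$ with $\mathrm{mg}(w)\ge-\epsilon_0$ satisfies $|w\cdot x_i|/\sqrt n\le(n+1)(\gamma+\epsilon_0)$. Bounding the measure of this slab gives
$$e^{-c_0n}\le e^{C\eta^4n}n^2(\gamma+\epsilon_0).$$
This proves the first claim, since $\eta$ and $c_0$ are small in terms of $c_2$.

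The second claim follows from Lemma 7(c), and it shows that $Z\ge e^{-c_0n}/2$. Finally, Lemma 6(c) with $W=\{\mathrm{mg}>\epsilon_0\}$ gives $\nu(\Omega)\ge n^{-C}Z$. ∎

*The Sampling Algorithm (**SMP**).* Let $\Lambda=n^{C_*}$ for a sufficiently large constant $C_*$. Given a parameter $\epsilon\le1$, put $\delta=\epsilon/(n^2\Lambda)$, and repeat the following round.

1. Draw $w$ from $\mu|_{\mathcal V}/Z$. Restart if $|\sqrt{2\pi}\,p_\delta(w)e^{-G(w)}-1|>n^{-3/2}$.
2. Draw $A\sim P_w$. Restart unless $s_{\min}(A)\ge1/\Lambda$, $D(A)\le\Lambda$ and $\|Aw\|\le2\delta\sqrt n$.
3. Let $v$ be the unit kernel vector with $v\cdot w>0$. If $\Phi(A,v)$ is consistent, output it with probability $D(A)/\Lambda$. Otherwise restart.

A round takes expected time $\mathrm{poly}(n,k,1/\epsilon)$. The value $p_\delta(w)$ is estimated within $n^{-2}$ by sampling, which changes only constants below. Each row is drawn by rejection in $O(1/\delta)$ expected trials. Numerical and sampling errors can be made smaller than any fixed inverse polynomial, and we suppress them.

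Call a frame *good* if $\mathrm{mg}(v)>\epsilon$, $s_{\min}\ge1/\Lambda$, $D\le\Lambda$, and $\mathcal N_\delta$ consists of $\delta$-regular vectors. By (5), one round accepts any given frame of $\Omega$ with probability at most
$$\big(1+O(n^{-1/2})\big)\frac{2^{-nr}}{K_n\Lambda Z}.$$
For a good frame equality holds, because all of $\mathcal N_\delta$ lies in $\mathcal V$ and passes Step 1.

Define the *defect*
$$\Delta=\nu(\Omega\setminus\text{good})+\int_\Omega(1-\mathrm{wt})\,d\nu+\omega\cdot\#\{\text{lost members of }\mathcal H\}.$$
Suppose that
$$\Delta=O(n^{-1/2})\,\nu(\Omega)\qquad\text{and}\qquad\nu(\Omega)\ge n^{-C}Z.\tag{6}$$
Then a round succeeds with probability $n^{-O(1)}$. The accepted frame is within $O(n^{-1/2})$ of the normalization of $\mathrm{wt}\cdot\nu|_\Omega$. By Lemma 1, the image of that measure under $\Phi$ is exactly uniform on the members of $\mathcal H$ that are not lost. So the output is within $O(n^{-1/2})$ of $\mathcal H_{uni}$.

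**Theorem 1.** In each of the following cases, **SMP** outputs a consistent halfspace whose law is within total variation distance $O(n^{-1/2})$ of $\mathcal H_{uni}$.

(i) For every dataset with $I(\mathcal D)\le c_0n$, in expected time $\mathrm{poly}(n,k,1/\gamma)$.

(ii) For every set of $k\le e^{c_0n}$ points, labeled by any halfspace outside an exceptional set of $O(n^{-1/2})T_n$ halfspaces, in expected time $\mathrm{poly}(n,k)$.

*Proof.* We verify (6).

(i) Take $\epsilon=\gamma/\Lambda$. Lemma 8 gives $\delta\ge\delta_0$, $\epsilon\ge\epsilon_0$, and the second part of (6). By Lemmas 6(a) and 7(c), the frames with $0\le\mathrm{mg}(v)\le\epsilon$ have mass at most $Cn^2Z/\Lambda+e^{-c_3n}$. By Lemmas 6(b) and 3, a bound of the same form holds for the other frames of $\Omega$ that are not good. These masses are $O(1/n)\,\nu(\Omega)$ when $C_*$ is large and $c_0$ is small. Lemma 2, applied to $\mathcal V\cap\mathbb S$, bounds the second term of $\Delta$. The third term is at most $2^{-n}$.

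(ii) Take $\epsilon=1/(k\Lambda)$. The sets $\Omega$ of the different labelings partition the frames, and their values of $Z$ sum to $\mu(\mathbb S)$. By Lemma 6(c), $\mu(\mathbb S)\le n^C$.

Apply Lemma 7(c) to each one-point dataset, whose margin is $1$. It shows that the vectors within $2\epsilon$ of some hyperplane $x_i^\perp$ have $\mu$-measure at most $Cn\mu(\mathbb S)/\Lambda$. By (4), $\int(1-\mathrm{wt})\,d\nu=O(n^{-99})$ over all frames. With Lemmas 3 and 6, it follows that the defects of all labelings sum to $O(1/n)$.

A given labeling is produced by a fraction of at most $\omega|\mathcal H|\le\nu(\Omega)+\Delta$ of the halfspaces. Hence the labelings with $\Delta>n^{-1/2}\nu(\Omega)$ or $\nu(\Omega)<Z/(n\mu(\mathbb S))$ account for a fraction $O(n^{-1/2})$. ∎

*The Estimation Algorithm (**EST**).* Draw $w,w'$ independently from $\pi_{\mathcal V}$. Output the fraction of $n$ random cube points on which $\operatorname{sign}(w\cdot x)$ and $\operatorname{sign}(w'\cdot x)$ differ.

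**Theorem 2.** For every dataset with $I(\mathcal D)\le c_0n$, **EST** runs in time $\mathrm{poly}(n,k)$ and, with probability $1-o(1)$, returns $\mathrm{ED}(\mathcal D)+O(n^{-1/5})$.

*Proof.* Let $\zeta(t)=\max(-1,\min(1,n^{1/4}t))$ and
$$\tilde d(w,w')=\tfrac12\mathbb E_x[1-\zeta(w\cdot x)\zeta(w'\cdot x)].$$
This function is $O(n^{1/4})$-Lipschitz. Let $d_0$ be its mean under $\pi_{\mathcal V}^{\otimes2}$. By Lemma 7, $|\tilde d-d_0|\le2n^{-1/5}$ except with probability $e^{-cn^{1/10}}$, both under $\pi_{\mathcal V}^{\otimes2}$ and under $(\mu|_{\mathcal V}/Z)^{\otimes2}$.

With high probability the directions drawn by **EST** are $\delta_0$-regular. By Lemma 4(b), their disagreement is then $\tilde d+O(n^{-1/4})$. So the output is $d_0+O(n^{-1/5})$.

Now draw a frame from $\nu|_\Omega/\nu(\Omega)$, and let $h=\Phi(A,v)$. By the proof of Theorem 1(i), the law of $h$ is within $O(n^{-1/2})$ of $\mathcal H_{uni}$. Attach $w$ as in Lemma 6(a). By Lemma 8, outside an exponentially unlikely event, the law of $w$ is at most $n^C\mu|_{\mathcal V}/Z$.

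Hence two independent copies satisfy $|\tilde d(w,w')-d_0|\le2n^{-1/5}$, except with probability $n^{2C}e^{-cn^{1/10}}$. Also $h(x)=\zeta(w\cdot x)$ whenever $|w\cdot x|>n^{-1/4}$, so $d(h,h')=\tilde d(w,w')+O(n^{-1/4})$. Therefore $\mathrm{ED}(\mathcal D)=d_0+O(n^{-1/5})$. ∎

## VI. Hardness of the Expected Diameter

Many chambers meet at a weight vector that is orthogonal to many cube points, and sparse vectors can be orthogonal to the most. When the information is large, this effect dominates, and $\mathcal H_{uni}$ concentrates near almost sparsest points of the version space. The required count is proved in Appendix D.

**Lemma 9.** Let $S\subseteq[n]$ have even size $s$, where $2\le s\le n^{1/20}$. Let $\mathcal A_S=\{x\in\{\pm1\}^n:\sum_{i\in S}x_i=0\}$. At least $(c/\sqrt s)^nT_n$ distinct functions $\mathcal A_S\to\{\pm1\}$ have the form $\operatorname{sign}(w\cdot x)$ with $\|w\|_2<2n^{-1/6}\|w\|_1$.

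*The Dataset.* Let $L$ be a large constant. Take a set system that has a hitting set of size $s$ (YES) or none of size $L^2s$ (NO). By passing to $L$ disjoint copies, we may assume that every hitting set has at least $L$ elements.

Put $b=Ls$, and replace each element by $b$ twins that lie in the same sets. Let $U$ be the new universe. The coordinates of the dataset are the following.

- The set $U$, a set $B$ of size $b$, a set $Y$ of size $b+2$, and one coordinate $z$. Let $m$ be their total number.
- A set $M$ of $n-m$ further coordinates, where $n\ge m^{100}$. It is split into $m^2$ groups $M_g$ of nearly equal size.

Let $\tau=\frac12w([n])$. The cube point that equals $+1$ exactly on $Q$ has $w\cdot x=2(w(Q)-\tau)$. So each inequality below is one labeled example:
$$\begin{aligned}
&0>\tau,\qquad w_i<\tau\ \ (i\in M),\qquad w_i>\tau\ \ (i\in U\cup B\cup\{z\}),\qquad w_z+w(M_g)<\tau;&&(7)\\
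&w_i+w_j+w(M)<\tau\qquad(i\in U,\ j\in B);&&(8)\\
&w(e)+w_j+w_z+w(M)>\tau\qquad(j\in B);&&(9)\\
&w(e)+w_j+w_z+w_l>\tau\qquad(j\in B,\ l\in Y).&&(10)
\end{aligned}$$
Here $e$ ranges over the sets of the system, and $g$ over the groups.

Let $v\in\overline{\mathcal V}$. If $v(M)=0$, then (7) and (8) force $\tau=0$ and $v=0$ outside $Y$. Then (10) gives $v\ge0$ on $Y$, so $v=0$. We may therefore normalize every nonzero $v\in\overline{\mathcal V}$ by $v(M)=-1$. The constraints then give
$$-\tfrac1{|M|}\le\tau\le0,\qquad|v_z|\le m^{-2},\qquad\tau\le v_i\le1\text{ on }U\cup B,\qquad v_l\ge-m\text{ on }Y.$$
Since $v([n])\le0$, it follows that $\|v\|_1\le4m^2$.

By (9), $v(e)+v_j\ge1-2m^{-2}$. So the coordinates with $v_i\ge1/(2m)$ include $B$ or a hitting set, and there are at least $L$ of them.

Let $J=J(v)=\{i\ne z:|v_i|\ge m^{-10}\}$. Then $\|v_{J^c}\|_2^2\le2m^{-4}$. By the Littlewood–Offord and Chebyshev inequalities,
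$$\Pr_x\big(|v_J\cdot x|\le2/m\ \text{ or }\ |v_{J^c}\cdot x|\ge1/m\big)=O(L^{-1/2}).\tag{11}$$

Choose the generic pair with $u$ so close to $-\mathbf 1_M$ that no consistent chamber is lost. Every $h\in\mathcal H$ then has a vertex $v$, normalized as above. We have $h(x)=\operatorname{sign}(v\cdot x)$ whenever $v\cdot x\ne0$.

**Lemma 10.** For $1\le\ell\le n$, at most $(C/\sqrt\ell)^nT_n$ members of $\mathcal H$ have a vertex with $|J|\ge\ell$.

*Proof.* The normalized $v\in\overline{\mathcal V}$ with $|J(v)|\ge\ell$ lie in an $\ell_1$-ball of radius $4m^2$. By Maurey's bound, they contain a Euclidean $(m^{-10}/\ln n)$-net of size $\exp(O(m^{24}\ln^3n))\le e^{n^{1/3}}$.

If $Av=0$ for such a $v$ and $\|A\|\le\sqrt n\ln n$, then some net point $v'$ has $\|Av'\|\le m^{-10}\sqrt n$. For fixed $v'$, the probability of this is at most
$$e^n\big(\mathbb E_xe^{-m^{20}(v'\cdot x)^2}\big)^r\le e^n(C/\sqrt\ell)^r.$$
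By (R1), the norm bound fails with probability at most $n^{-n}$. So the relevant frames have mass at most $(C/\sqrt\ell)^n$, and (4) finishes the proof. ∎

**Lemma 11.** If $S=B$, or if $S\subseteq U$ is a hitting set with $|S|\le b$, then $|\mathcal H|\ge(c/\sqrt{|S|})^nT_n$. Moreover, $\gamma\ge n^{-2}$.

*Proof.* Choose $S'\subseteq Y$ with $|S'|=|S|$, and two coordinates $l,l'\in Y\setminus S'$. Apply Lemma 9 to the coordinates other than $z,l,l'$, with the signs on $S'$ reversed. Since $T_{n-3}\ge c^nT_n$, we obtain $(c/\sqrt{|S|})^nT_n$ functions on the set $\{\sum_Sx_i=\sum_{S'}x_i\}$. Represent each by a vector $w'$ as in that lemma, with no zero coordinate.

This set is preserved by sign changes outside $S\cup S'$ and by permutations of $M$. Losing a factor $2^n$, we may assume that $w'$ is negative on $M$ and positive on $(U\cup B)\setminus S$.

Scale so that $w'(M)=-1$. Then $\|w'\|_1\le1+m\|w'\|_2$, so $\|w'\|_2\le3n^{-1/6}\le3m^{-16}$. By Chebyshev's inequality, a random permutation of $M$ makes all $w'(M_g)<-\frac12m^{-2}$ with probability at least $1/2$. Fix a permutation that achieves this for half of the functions, and keep those.

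For each remaining $w'$, put
$$w=w'+\big(1-\tfrac18m^{-2}\big)(\mathbf 1_S-\mathbf 1_{S'}),\qquad w_z=\tfrac14m^{-2}.$$
Choose $w_l,w_{l'}$ so that $w_{l'}-w_l=w_z$ and $\max_{i\in M}w_i<\tau<0$. Both are close to $1/2$.

The constraints (7) are immediate. Constraint (8) holds because at most one of $i,j$ lies in $S$. Constraint (9) holds because $e\cup\{j\}$ meets $S$. Constraint (10) follows from (9), since $w\ge-1$ on $Y$.

On points with $\sum_Sx_i=\sum_{S'}x_i$ and $x_z=x_l=-x_{l'}$, we have $w\cdot x=w'\cdot x$. So after a tiny generic perturbation, these vectors define distinct consistent halfspaces.

For the margin, take $S=B$, $w'=-\mathbf 1_M/|M|$ and $\tau=-1/(2|M|)$. All constraints hold with slack at least $1/(2n)$, and $\|w\|_2\le\sqrt{m+1}$. ∎

**Theorem 3.** Fix $\varepsilon>0$. Consider the problem of deciding whether $\mathrm{ED}(\mathcal D)\le\varepsilon$ or $\mathrm{ED}(\mathcal D)\ge\frac12-\varepsilon$, for datasets with margin at least $n^{-2}$.

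(i) It is NP-hard, even when $I(\mathcal D)\le n\log_2n$.

(ii) Let $g$ be any computable, nondecreasing, unbounded function. If a randomized polynomial-time algorithm solves the problem whenever $I(\mathcal D)\le g(n)\,n$, then every problem in W[1] has a randomized fixed-parameter algorithm.

*Proof.* Let $S$ be as in Lemma 11. By Lemmas 10 and 11, all but a $2^{-n}$ fraction of $\mathcal H$ have a vertex with $|J|<C_1|S|$, where $C_1$ is an absolute constant. Assume $L\ge C_1$.

*YES case.* Here a typical vertex has $|J|<C_1s$. The dataset is invariant under the group $\Gamma$ of permutations within each class of twins, within $B$, within $Y$, and within each $M_g$. All these classes have size at least $b$. Let $\Pi$ denote averaging over $\Gamma$, so that $H=\mathbb E_h\Pi h$.

Let $h_J=\operatorname{sign}(v_J\cdot x)$, with $\operatorname{sign}0=0$. Its Fourier spectrum is supported on nonempty subsets of $J$. In the $\Gamma$-orbit $\mathcal O$ of such a subset, a fraction of at most $|J|/b$ of the sets lie in $J$. By Cauchy–Schwarz,
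$$\|\Pi h_J\|_2^2=\sum_{\mathcal O}\frac1{|\mathcal O|}\Big(\sum_{Q\in\mathcal O}\hat h_J(Q)\Big)^2\le\frac{|J|}b\le\frac{C_1}L .$$
By (11), $\|h-h_J\|_2=O(L^{-1/4})$. Hence $\|H\|_2=O(L^{-1/4})$, and (1) gives $\mathrm{ED}\ge\frac12-O(L^{-1/2})$.

*NO case.* Here a typical vertex has $|J|<C_1b\le L^2s$, so $J$ misses some set $e$. Then (9) gives $v_j\ge1-3m^{-2}$ on $B$. Next, (8) gives $|v_i|\le3m^{-2}$ on $U$, and (10) gives $v_l\ge-1-3m^{-2}$ on $Y$.

Since $v([n])=2\tau$, we have $\sum_{l\in Y}(v_l+1)=3+O(1/m)$. Altogether,
$$\|v-(\mathbf 1_B-\mathbf 1_Y)\|_1\le5.$$
So all typical $h$ agree on the points with $|\sum_Bx_i-\sum_Yx_i|>5$. Therefore $\mathrm{ED}=O(L^{-1/2})$.

Choose $L$ large in terms of $\varepsilon$. In both cases, Lemma 11 gives $I(\mathcal D)\le n(\frac12\log_2b+C)$. Taking $n=m^{100}$ proves (i).

For (ii), increase $n$ until $g(n)\ge\frac12\log_2b+C$. Since $b$ depends only on the parameter of the hitting set instance, this is a parameterized reduction. ∎

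**Corollary 2.** For every $\varepsilon>0$ there are datasets whose expected diameter is at least $\frac12-\varepsilon$ under $\mathcal H_{uni}$, and at most $\varepsilon$ under $\mathcal H_{vol}$.

*Proof.* Take a YES instance. The normalized vectors of $\overline{\mathcal V}$ have norms in $[1/(2m),4m^2]$, and they have an $m^{-10}$-net of size $e^{n^{1/3}}$. Let $w$ be a standard Gaussian vector conditioned on $\mathcal V$. For some net point $v$, the angle between $w$ and $v$ is $O(m^{-9})$ with probability at least $e^{-n^{1/3}}$.

By concentration, with probability $1-o(1)$ the vector $w$ lies within $O(n^{1/6})$ of this cone around $v$, while $\|w\|\ge\sqrt n/2$. A positive multiple of $w$ is then within $O(m^{-7})$ of $v$. By (11) and Chebyshev's inequality, its halfspace is within distance $O(L^{-1/2})$ of $\operatorname{sign}(v\cdot x)$. ∎

## VII. Hardness of Sampling at Linear Information

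We now show that the constant in Theorem 1(i) cannot be arbitrary. We first need many halfspaces whose weights have comparable sizes.

**Lemma 12.** There is a constant $K$ such that at least $2^{-n}T_n$ halfspaces have a weight vector with $|w_i|<K|w_j|$ for all $i,j$.

*Proof.* Let $W$ be the set of such unit vectors with $w_1>0$. Its part in each orthant is spherically convex, and a great circle meets at most $2n$ open orthants. So Lemma 2 applies to $W$.

Define $W_0$ in the same way with $K/2$ in place of $K$, so that $W_0^+\subseteq W$. Fix a small $c'>0$. Normalizing a Gaussian vector shows that $\sigma(W_0)\ge e^{-c'n}$ for large $K$. On $W_0$ we have $\|w\|_4^4\le K^2/n$, so $rG$ is bounded.

Lemmas 6(c) and 2 now give $\int_{v\in W}\mathrm{wt}\,d\nu\ge e^{-2c'n}$. By (4), at least $e^{-2c'n}/\omega$ chambers have their vertex in the open set $W$. ∎

**Theorem 4.** There is a constant $C_0$ such that, unless NP = RP, no polynomial-time algorithm samples within total variation distance $1/2$ of $\mathcal H_{uni}$ on all datasets with $I(\mathcal D)\le C_0n$ and $\gamma\ge n^{-2}$.

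*Proof.* Take a graph on $[q]$ that has an independent set of size $aq$, or none larger than $aq/(4K)$. Add vertices $q+1,\dots,m$, each joined to all other vertices, where $m=Lq$. Let $n=m+\ell+2$. The constants $L$ and $\ell$ are chosen below, and we omit integer parts.

By fixing one coordinate to $+1$, identify the halfspaces with the functions
$$h(P,Q)=\operatorname{sign}\big(\theta+t(P)+w(Q)\big),\qquad P\subseteq\{0,\dots,\ell\},\ Q\subseteq[m].$$
The dataset prescribes the following values, for all $j\ge1$ and all edges $e$:
$$h(\emptyset,\emptyset)=h(\{0\},\emptyset)=h(\emptyset,e)=-1,\qquad h(\{j\},\emptyset)=h(\{0\},e)=+1.$$
These force $t_j>0$ for all $j\ge0$, and $w(e)>0$ for all edges. Hence $S(w)=\{i:w_i<0\}$ is an independent set.

*Few halfspaces have a small $S(w)$.* Suppose $|S(w)|\le aq/(4K)$. If $P\not\subseteq\{0\}$, then $\theta+t(P)>0$, so $h(P,Q)=-1$ requires $w(Q)<0$.

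If $S(w)\subseteq[q]$, then every added vertex outweighs every member of $S(w)$. Otherwise $S(w)$ is a single vertex, outweighed by all others. In either case, $w(Q)<0$ implies that $Q$ belongs to
$$\mathcal R=\{Q:|Q\setminus[q]|\le aq/(4K)\},\qquad\log_2|\mathcal R|\le\tfrac{aq}{4K}\log_2L+O_{a,K}(q).$$

So $h$ is determined by its values on two sets of points. The first consists of the $2^{m+1}$ points with $P\subseteq\{0\}$, and has rank $m+2$. The second has at most $R=2^{\ell+1}|\mathcal R|$ points. By Pajor's lemma, the number of such $h$ is at most the number of linearly independent subsets of these points. For large $L$ we have $R\le2^{m/2}$, so this number is at most
$$\sum_{i\le m+2}\binom{2^{m+1}}i(R+1)^{n-i}\le2^{Cm}T_{m+1}(2R)^\ell .$$

*A large independent set gives many halfspaces.* Let $S^*\subseteq[q]$ be independent of size $aq$. Take the halfspaces of Lemma 12 in $m+1$ variables, with generic weights satisfying $1\le|w_i|<K$ for $0\le i\le m$.

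Apply a common sign change and permutation, losing a factor $2^{Cm}$. We may then assume that among $w_1,\dots,w_m$, those in $S^*$ are negative and smallest in absolute value, and the rest are positive. So $w(e)>0$ for every edge. Also $\theta=\frac12(w_0-w([m]))<-2K$.

Choose $\theta+t_0$ slightly negative, and $\theta+t_j>0$ for $j\ge1$. All constraints then hold. Adding any $aq/(2K)$ added vertices to $S^*$ leaves its weight negative. Thus each $t_j$ with $j\ge1$ can be chosen in at least $(L-1)^{aq/2K}$ ways that give different functions. For large $L$ this exceeds $2^q|\mathcal R|$, and so
$$|\mathcal H|\ge2^{-Cm}T_{m+1}(2^q|\mathcal R|)^\ell .$$

*Conclusion.* The constants $C$ in the two bounds are absolute. Take $\ell$ to be a large multiple of $L$. If $S^*$ exists, then for all but a $2^{-m}$ fraction of $\mathcal H$, every weight vector has $|S(w)|>aq/(4K)$. Moreover, $I(\mathcal D)=O(\ell n)$.

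The choice $w_i=2$, $\theta=-5$, $t_0=9/2$, and $t_j=6$ for $j\ge1$ shows that $\gamma\ge n^{-2}$. A sampler would therefore find, with probability at least $1/3$, an independent set larger than $aq/(4K)$ whenever $S^*$ exists. This would give NP = RP. ∎

## Appendix A. Weights in a Small Region

*Proof of Lemma 2.* Fix the last $n-3$ rows of a frame, and let $F$ be their span. Each antipodal pair $\pm a\notin F$ defines a great circle on the $2$-sphere $\mathbb S\cap F^\perp$. Call the pair *clean* if $a$ and the fixed rows form a clean list. A clean pair shares its circle with no other pair.

Let $t(v)$ be the number of pairs whose circle passes through $v$, and $t'(v)$ the number of clean ones. If $a_2$ is clean, then $\mathrm{wt}=r/(n-3+t)$. So frames with $a_2$ clean and $t\le\sqrt n$ contribute $O(n^{-1/2})\nu(W)$.

We discard three kinds of frames, each of total mass at most $e^{-cn}$.

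- Frames in which $a_1$ or $a_2$ is not clean. Their mass is bounded by (2).
- Other frames with $t'<t/2$. At such a point $t'(t'-1)\le t'(t-t')$, so these frames are outnumbered by those of the first kind.
- Frames with $t>Ne^{-c'n}$, for a small constant $c'$. A further random row makes such a matrix singular with probability at least $e^{-c'n}$, so [5] applies.

It remains to count the ordered pairs of clean circles that cross at points of $W$ with $\sqrt n/2\le t'\le Ne^{-c'n}$. Let $P=\sum_{v\in W}t'(v)(t'(v)-1)$, and let $q_s$ be the number of points of $W$ with $t'\ge s$.

Along each clean circle, join consecutive such points whenever the arc between them lies in $W$. Since $W$ lies in an open hemisphere, this draws a simple graph. It has $q_s$ vertices, at least $sq_s-2nN$ edges, and at most $P$ crossings.

By the crossing lemma [12], a simple graph with $q$ vertices and $e\ge4q$ edges has at least $e^3/(100q^2)$ crossings. Hence $q_s=O(P/s^3+nN/s)$ for $s\ge8$.

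Summing $4s^2q_s$ over the dyadic $s$ in the above range gives $O(P/\sqrt n+nN^2e^{-c'n})$. Each ordered pair of circles corresponds to four frames. Summing over the fixed rows and multiplying by $2^{-nr}$ proves the lemma. ∎

## Appendix B. Regularity

*Proof of Lemma 3.* We treat the two regularity conditions separately, and then the measure bound.

*The condition on $\psi_w$.* We follow the net argument of [14]. Let $\alpha=a\sqrt n$, where $a$ is a small constant. By (R1) and (R2), we may assume $\|A\|\le C\sqrt n$ and $\mathrm{LCD}(w)\ge c\sqrt n$.

Fix a dyadic $L\in[c\sqrt n,\alpha/\delta]$. A unit vector with LCD in $[L,2L)$ lies within $2\alpha/L$ of the direction of an integer vector of norm at most $3L$. So these vectors contain a $(4\alpha/L)$-net of size $(CL/\sqrt n)^n$.

If one of them has $\|Aw\|\le2\delta\sqrt n$, then some net point has $\|Aw'\|\le t\sqrt n$, where $t=C\alpha/L\ge\delta\ge e^{-c\alpha^2}$. For a fixed net point, (R3) bounds the probability of this by
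$$e^n\big(\mathbb E_xe^{-(w'\cdot x)^2/t^2}\big)^r\le(C\alpha/L)^r.$$
The union bound gives $(Ca)^n/\delta\le e^{-n}$, and there are $O(n)$ values of $L$.

So with probability $1-e^{-cn}$, all the relevant $w$ have $\mathrm{LCD}(w)\ge\alpha/\delta$. The condition follows from $\psi_w(t)\ge4\operatorname{dist}(tw/\pi,\mathbb Z^n)^2$.

*The condition on $\rho$.* At most $\sqrt n$ coordinates of a unit vector exceed $n^{-1/4}$ in absolute value. It therefore suffices to prove $\|w_J\|\le\eta$ for each of the $e^{o(n)}$ sets $J$ of size $\lceil\sqrt n\rceil$.

Let $\beta=\eta^2/9$. Let $E$ be spanned by the eigenvectors of $A_{J^c}A_{J^c}^{\mathsf T}$ with eigenvalues at most $\beta^2n$. By the Marchenko–Pastur law,
$$\mathbb E\dim E=\Big(\tfrac1\pi\int_0^\beta\sqrt{4-s^2}\,ds+o(1)\Big)n\ge0.6\,\beta n .$$
Changing one column changes $\dim E$ by at most $2$. By the bounded differences inequality, $\dim E\ge\beta n/2$ with probability $1-e^{-c(\eta)n}$.

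The columns $A_J$ are independent of $E$. The Hanson–Wright inequality and a net in $\mathbb R^J$ show that, with probability $1-e^{-c(\eta)n}$, all $z\in\mathbb R^J$ satisfy $\|P_EA_Jz\|\ge\frac12\sqrt{\beta n}\,\|z\|$.

For unit $w$ with $\|Aw\|\le1$, projecting onto $E$ gives $\frac12\sqrt{\beta n}\,\|w_J\|\le1+\beta\sqrt n$. Hence $\|w_J\|\le3\sqrt\beta=\eta$.

*The measure of irregular vectors.* The function $\rho$ is $1$-Lipschitz with median $0$, so $\sigma(\rho>\eta)\le e^{-\eta^2n/3}$.

For the other condition, write $w=g/\|g\|$ with $g$ Gaussian, and put $t=s\|g\|$. With probability $1-e^{-cn}$, we have $\sqrt n/2\le\|g\|\le2\sqrt n$, and at least $n/10$ coordinates satisfy $|g_i|\in[\frac12,1]$. This handles $|s|\le1$.

For fixed $|s|\ge1$ we have $\mathbb E\sin^2(sg_i)\ge0.43$. By Hoeffding's inequality, $\sum_i\sin^2(sg_i)\ge n/4$ except with probability $e^{-n/20}$. The square root of this sum is $2\sqrt n$-Lipschitz in $s$. A union bound over a grid of mesh $1/10$ in $[1,2/\delta_0]$ completes the proof. ∎

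## Appendix C. Fourier Estimates

Take $c_2\le c_1^2/10$. Splitting the integral at $\sqrt n$ and at $c_1\sqrt n/\delta$ shows that, for $\delta$-regular $w$ and every $\theta\ge0$,
$$\int_{|t|>\theta}e^{-\delta^2t^2/2-\psi_w(t)/4}\,dt\le Ce^{-c_1\theta^2/4}+e^{-cn}.\tag{12}$$

*Proof of Lemma 4.* Let $g(s)=e^{s^2/2}\cos s$, and define
$$q(w)=\frac1{\sqrt{2\pi}}\int_{|t|\le\ln n}e^{-t^2/2}\prod_ig(tw_i)\,dt,\qquad G(w)=\chi\big(\rho(w)^2/\eta^2\big)\ln q(w).$$
Here $\chi$ is a fixed smooth cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. We set $G=0$ wherever the cutoff vanishes.

Suppose $\|w\|\le1$ and $\rho(w)\le2\eta$. The coordinates exceeding $2n^{-1/4}$ in absolute value have squared mass at most $16\eta^2$. Thus $\|w\|_\infty\le4\eta$, $\|w\|_4^4\le C\eta^4$ and $\|w\|_6^6\le C\eta^6$.

Let $\bar g(s)=1$ for $|s|\le1$, and $\bar g(s)=e^{s^2/2}$ otherwise. Then
$$|g|\le\bar g,\qquad|g-1|\le Cs^4\bar g,\qquad|g'|\le C|s|^3\bar g,\qquad|g''|\le Cs^2\bar g .$$
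For $|t|\le\ln n$ we have $\prod_i\bar g(tw_i)\le e^{8\eta^2t^2}\le e^{t^2/4}$. Telescoping the product and differentiating under the integral give
$$|q-1|\le C\|w\|_4^4+n^{-3},\quad|\partial_iq|\le C|w_i|^3,\quad|\partial_i^2q|\le Cw_i^2,\quad|\partial_i\partial_jq|\le C|w_iw_j|^3\ \ (i\ne j).$$
So $\ln q$, its gradient and its Hessian have norms $O(\eta^4)$, $O(\eta^3)$ and $O(\eta^2)$, respectively. The gradient of the cutoff factor has norm $O(1/\eta)$ and is $O(1/\eta^2)$-Lipschitz. The product rule gives (a).

For (b), Fourier inversion gives
$$p_{\delta'}(w)=\frac1{2\pi}\int e^{-\delta'^2t^2/2}\prod_i\cos(tw_i)\,dt .$$
For unit $w$, the integrand of $q$ is $\prod_i\cos(tw_i)$, whose absolute value is at most $e^{-\psi_w(t)/2}$. By (12), the range $|t|>\ln n$ contributes $O(n^{-2})$. On the remaining range, dropping the Gaussian factor costs $O(\delta'^2)$. ∎

*Proof of Lemma 5.* Let $\Sigma$ be the second moment matrix of a row. Its trace is $n$.

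*Upper bounds.* By Cauchy–Binet, the Gram determinant of $j$ independent rows has mean $j!\,e_j(\Sigma)$, where $e_j$ is the elementary symmetric function of the eigenvalues. By Maclaurin's inequality this is at most $j!\binom nj$. The case $j=r$ gives $\mathbb E_wD^2\le n$.

The quantity $\det(AA^{\mathsf T})/s_{\min}^2$ is at most the sum of the $r$ Gram determinants with one row omitted. So the case $j=r-1$ gives $\mathbb E_w[D^2/s_{\min}^2]\le n^2$.

By Lemma 4(b), a row $x$ satisfies $\mathbb E_we^{(w\cdot x)^2/4\delta^2}=\sqrt2\,p_{\sqrt2\delta}/p_\delta\le1.5$. Markov's inequality gives the tail bound $1.5^re^{-n}\le e^{-n/2}$.

*Low-degree moments.* Let $F$ be a polynomial of degree at most $4$ on the cube. The Fourier weight of $e^{itw\cdot x}$ on degrees at most $4$ equals $\Pr(X\le4)$, where $X$ is a sum of independent Bernoulli variables with means $\sin^2(tw_i)$. This probability is at most $16\,\mathbb E2^{-X}\le16e^{-\psi_w(t)/2}$. Therefore
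$$|\mathbb E_x[Fe^{itw\cdot x}]|\le4\|F\|_2\,e^{-\psi_w(t)/4}.$$
By (12),
$$|\mathbb E_wF|=\Big|\frac1{2\pi p_\delta}\int e^{-\delta^2t^2/2}\,\mathbb E_x[Fe^{itw\cdot x}]\,dt\Big|\le C\|F\|_2 .\tag{13}$$
Taking $F=x^{\mathsf T}Bx-\operatorname{tr}B$ for symmetric $B$ gives $\|\Sigma-\mathrm{Id}\|_{HS}\le C$. Taking its square and using hypercontractivity gives $\operatorname{Var}_w(x^{\mathsf T}Bx)\le C\|B\|_{HS}^2$.

*The covariance on $w^\perp$.* Let $z\perp w$ be a unit vector, and let $F=(z\cdot x)^2-1$. For $|t|\le\eta^{-1/4}$,
$$|\mathbb E_x[Fe^{itw\cdot x}]|\le\Big(\sum_iz_i\tan tw_i\Big)^2+\sum_iz_i^2\tan^2tw_i\le C(t^6\eta^6+t^2\eta^2),$$
because the linear term of the first sum vanishes. By (12), the remaining $t$ contribute $O(\eta)$ to the integral in (13). So $\mathbb E_wF=O(\eta)$.

Hence the compression $\Sigma_0$ of $\Sigma$ to $w^\perp$ has all its eigenvalues in $[\frac12,2]$. Its trace is $n-w^{\mathsf T}\Sigma w\ge r-C$. Since $\ln(1+s)\ge s-s^2$ for $s\ge-\frac12$, we obtain $\det\Sigma_0\ge c$.

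*The lower bound.* Let $y=\Sigma_0^{-1/2}P_{w^\perp}x$, and let $E$ be any $j$-dimensional subspace of $w^\perp$. Then $\|P_Ey\|^2$ has mean $j$ and variance at most $Cj$. By Hölder's inequality,
$$\mathbb E_w\|P_Ey\|\ge\frac{j^{3/2}}{(j^2+Cj)^{1/2}}.$$
Expand the volume of the projected rows as a product of successive distances. This gives
$$\mathbb E_wD\ge\sqrt{\det\Sigma_0}\prod_{j\le r}(1+C/j)^{-1/2}\ge n^{-C}.\qquad∎$$

## Appendix D. Counting Halfspaces on a Slice

*Proof of Lemma 9.* We work in $E=\mathbf 1_S^\perp$, the span of $\mathcal A_S$, which has dimension $n-1$. Let $N'=|\mathcal A_S|/2\ge c2^n/\sqrt s$ be the number of antipodal pairs, and let $q=n-s-3$. Call a vector *spread* if $\|w\|_2\le n^{-1/6}\|w\|_1$.

*The first $q$ vectors.* For $w\in E$ and uniform $x\in\mathcal A_S$, we have $\mathbb E(w\cdot x)^2\ge\|w\|_2^2$. Draw $q$ elements of $\mathcal A_S$. By Hoeffding's inequality, their empirical second moment matrix is entrywise within $n^{-1/3}$ of the true one, except with probability $e^{-n^{1/4}}$. In that case, every $w\in E$ orthogonal to them is spread.

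By (2), applied to the coordinates outside $S$, a list of $q+1$ random elements is clean with probability $1-o(1)$. So at least half of all ordered $q$-tuples of pairs have three properties:

- the tuple is clean;
- its orthogonal complement in $E$ consists of spread vectors;
- at least $N'/2$ pairs extend it to a clean list.

Fix such a tuple, with span $F_0$. A nonzero spread vector has at least $n^{1/3}-s$ nonzero coordinates outside $S$. By the Littlewood–Offord inequality, a proper subspace of $E$ that contains $F_0$ contains at most $Cn^{-1/6}N'$ pairs.

*A weighted incidence bound.* Consider points in a real projective space, each of weight at most $t$, with total weight at most $N'$, where $t\le N'$. We claim that for $\lambda\ge8t$, the number of lines of weight at least $\lambda$ is
$$O(N'^2t/\lambda^3+N'/\lambda).\tag{14}$$
Keep each point independently with probability equal to its weight divided by $t$. By Chebyshev's inequality, each such line retains at least $\lambda/(2t)$ points with probability at least $1/2$. By the Szemerédi–Trotter theorem, $P$ points determine $O(P^2/j^3+P/j)$ lines with at least $j\ge2$ points. Taking expectations gives (14).

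*The remaining vectors.* Let $b=s+1$, and let $K=C'b$ for a large constant $C'$. We construct many chains $F_0\subset F_1\subset\dots\subset F_b$ with $\dim F_j=q+j$.

For $j<b$ we maintain a set $\mathcal B_j$ of at least $(\frac12-\frac j{4b})N'$ pairs outside $F_j$, of which no one-dimensional extension of $F_j$ contains more than $K^j$. For $\mathcal B_0$, take the pairs that give clean extensions.

Let $j\le b-2$, so that the two-dimensional extensions of $F_j$ are proper subspaces of $E$. Call $(x,y)\in\mathcal B_j^2$ *bad* if $x$ and $y$ are parallel modulo $F_j$, or if $\operatorname{span}(F_j,x,y)$ contains more than $K^{j+1}$ members of $\mathcal B_j$. Apply (14) in $E/F_j$ with $t=K^j$, and sum over dyadic $\lambda$. The number of bad $(x,y)$ is at most
$$K^jN'+C(K^{-1}+n^{-1/6})N'^2\le\frac{N'^2}{32b}.$$

So at least $N'/8$ members $x$ of $\mathcal B_j$ have at most $N'/(4b)$ bad partners. They give at least $N'/(8K^j)$ distinct subspaces $F_{j+1}=\operatorname{span}(F_j,x)$. For each, obtain $\mathcal B_{j+1}$ by deleting the bad partners of $x$. At the last step, $j=b-1$, any member of $\mathcal B_j$ will do.

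Distinct clean tuples give distinct chains of spans. So the number of chains of subspaces of dimensions $1,\dots,n-2$ spanned by elements of $\mathcal A_S$ is at least
$$N'^{\,n-2}e^{-O(b^2\log b)}\ge N'^{\,n-2}e^{-n^{1/8}}.$$

*From chains to chambers.* The sign patterns of a central arrangement in dimension $j$ have VC dimension at most $j$. By the one-inclusion graph bound [22], the number of adjacent pairs of chambers is at most $j$ times the number of chambers. Adjacent pairs correspond to chambers of the restrictions to the hyperplanes. Iterating this inequality, the arrangement of $\mathcal A_S$ in $E$ has at least
$$N'^{\,n-2}e^{-n^{1/8}}/(n-1)!$$
chambers.

Now apply Lemma 1 in $E$. At most $2N'^{\,n-2}e^{-n^{1/4}}/(n-2)!$ chambers have a vertex that is not spread, and the lost chambers are fewer still. So at least half of the chambers have a spread vertex. Each of these contains a vector with $\|w\|_2<2n^{-1/6}\|w\|_1$. Since $T_n\le3N^{n-1}/(n-1)!$, their number is at least $(c/\sqrt s)^nT_n$. ∎
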